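\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Cp}{\mathsf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}
\title{Exact Worst-Case Capacity of the Peak-Constrained Dirty Paper Channel Above an SNR Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optical transmitter that serves several users must precode against known interference while keeping its signal in an interval $[0,\A]$. This paper determines the capacity of the resulting Gaussian dirty paper channel (DPC) under the worst-case state, provided that $\A\ge20\sigma$, where $\sigma^2$ is the noise variance. The capacity is the logarithm of the value of an explicit concave program, and it is strictly below the state-free capacity. A precoder based on clipping and a shared dither achieves it for every state sequence. It is also the limit of the capacities under strong Gaussian states, strong uniform states, and uniform states on long and fine grids. The converse follows from a sharp entropy inequality for bounded perturbations, in which only clipping gives equality. The extremal input is not discrete: it has a uniform part and a mass at each end of $[0,\A]$. Under the same threshold, we obtain the sum capacity of a triangular two-user vector broadcast channel up to a gap that vanishes as the interference grows and the second receiver's noise decreases. The scheme works for every $\A$, but its optimality for $\A<20\sigma$ is left open.
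\end{abstract}

\section{Introduction}
In optical wireless communication (OWC), the signal intended for one user disturbs the others, and the transmitter knows this disturbance in advance. Under an average power constraint, such interference costs nothing. Costa \cite{costa} proved this for a Gaussian state using the Gelfand-Pinsker (GP) theorem \cite{gp}, and the result extends to arbitrary states \cite{cl,esz}. The extension matters in broadcasting, where the state is another user's codeword.

Optical emitters are instead limited in peak amplitude. Zhang and Chaaban \cite{zc} studied the dirty paper channel (DPC) under this constraint, with a state on an evenly spaced grid. They proposed two modulo precoders, bounded the capacity by its state-free counterpart, and left the general-state capacity open. Their motivation was the peak-constrained vector broadcast channel (BC). For the scalar BC, see \cite{ylw}.

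The closest work on the converse side is that of Cohen and Zamir \cite{cz}. For discrete channels with a hard input constraint, they expressed the strong-interference capacity through a largest entropy difference, and showed that the loss caused by the state can be unbounded. Related work treats non-Gaussian noise \cite{bys} and discrete interference known causally \cite{fk}. To our knowledge, the worst-case capacity of the peak-constrained Gaussian DPC has not been determined at any peak value. The usual converse, which reveals the state to the receiver, cannot determine it, because we will see that this converse is not tight.

This paper shows that for unit noise variance and $\A\ge20$ the worst-case capacity equals
\begin{equation}\label{eq:intro}
\log\max_q\Bigl\{\A e^{\E\log q(Z)}+\int e^{\E\log q(v+Z)}dv\Bigr\},
\end{equation}
where $q$ ranges over probability densities and $Z\sim\mathcal N(0,1)$. With SNR$=10\log_{10}(\A/\sigma)$ as in \cite{zc}, the threshold is about $13$ dB. The program in \eqref{eq:intro} is concave, and a monotone iteration solves it. The main work is the converse, which must exclude every other precoder, including those that steer the state towards several target points, as modulo precoders do.

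Sec.~\ref{sec:model} defines the channel, and Sec.~\ref{sec:bench} recalls the known bounds. Sec.~\ref{sec:scheme} presents the scheme, and Sec.~\ref{sec:cap} establishes its optimality for $\A\ge20$. Sec.~\ref{sec:app} compares rates and treats a vector BC, and Sec.~\ref{sec:concl} concludes. The proofs are in the appendices.

\emph{Notations:} Logarithms are natural. Mutual information, entropy and differential entropy are $\I$, $\mathsf H$ and $\h$, and variance is $\mathbb V$. The standard normal density and distribution function are $\phi$ and $\Phi$. Convolution is $*$, and $\delta_0$ is the unit mass at $0$. Integrals without limits are over $\mathbb R$. We write $\clip(w)=\min\{\max\{w,0\},\A\}$. For $q\ge0$, define the Gaussian geometric mean
\begin{equation}
Gq(v)=\exp\E\log q(v+Z).
\end{equation}
The map $G$ is increasing, concave, homogeneous and multiplicative. Jensen's inequality gives
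\begin{equation}\label{eq:jensen}
(\phi*q)(u)\ge e^{-(u-v)^2/2}\,Gq(v),\qquad u,v\in\mathbb R.
\end{equation}

\section{The Dirty Paper Channel with an Arbitrary State: Motivation and Model}\label{sec:model}
\subsection{A Peak-Constrained Vector Broadcast Channel}
Suppose that two emitters send private messages to two users, and that the first emitter does not reach user 2. After scaling, the channel is
\begin{equation}\label{eq:bc}
Y_1=X_1+X_2+Z_1,\qquad Y_2=X_2+\epsilon Z_2,
\end{equation}
with $X_1\in[0,\A]$, $X_2\in[0,\B]$ and standard normal noises $Z_1,Z_2$. If $X_2$ carries the message of user 2, then user 1 sees a DPC whose state is a codeword. We therefore ask which rate can be guaranteed without any assumption on the state.

\subsection{The Dirty Paper Channel}
We set $\sigma=1$ from now on. In general, $\A$ stands for $\A/\sigma$.
\begin{definition}
The peak-constrained DPC is
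\begin{equation}\label{eq:dpc}
Y=X+S+Z,\qquad X\in[0,\A],
\end{equation}
where the noise is i.i.d.\ standard normal and independent of the state, and the state sequence is known noncausally to the encoder only. Its capacity for an i.i.d.\ state with law $P_S$ is $\Cp(\A,P_S)$. Its worst-case capacity is $\Cp^*(\A)=\inf_{P_S}\Cp(\A,P_S)$.
\end{definition}

The GP theorem (see \cite{gp}, \cite[Theorem 7.3]{nit}, and \cite{la} for general alphabets) states that a memoryless channel with an i.i.d.\ state known in this way has capacity
\begin{equation}\label{eq:gp}
\sup\ \bigl\{\I(U;Y)-\I(U;S)\bigr\},
\end{equation}
where the supremum is over $P_{UX|S}$ with $\I(U;S)<\infty$.

\section{Benchmark Bounds}\label{sec:bench}
Let $\Cp_0(\A)$ be the state-free capacity. Smith \cite{smith} showed that it is attained by a unique input law, which has finite support. McKellips \cite{mck} showed that if $X$ is independent of $Z$ and lies in an interval of length $L$, then
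\begin{equation}\label{eq:mck}
\h(X+Z)\le\log\bigl(L+\sqrt{2\pi e}\bigr).
\end{equation}
Dithered Tomlinson-Harashima precoding and the state-free bound give \cite{zc}
\begin{equation}\label{eq:bench}
\frac12\log\frac{\A^2+12}{2\pi e}\le\Cp^*\le\Cp_0\le\log\frac{\A+\sqrt{2\pi e}}{\sqrt{2\pi e}}.
\end{equation}

\section{Proposed Precoding Scheme}\label{sec:scheme}
\subsection{The Design Problem}
With $q$ ranging over probability densities, define
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda(\A)=\sup_q\Bigl\{\A\,Gq(0)+\int Gq(v)\,dv\Bigr\}.
\end{equation}
This definition and the choice $q=\phi$, for which $G\phi=e^{-1/2}\phi$, give
\begin{align}
\Lambda(\A+t)&\le(1+t/\A)\Lambda(\A),\quad t\ge0,\label{eq:growth}\\
\Lambda(\A)&\ge\frac{\A+\sqrt{2\pi}}{\sqrt{2\pi e}}.\label{eq:lower}
\end{align}
For $\A\ge20$ we write the right side of \eqref{eq:lower} as $e^{\mu^2/2}$ with $\mu>0$. At $\A=20$ we have $\mu=1.8411\ldots$.

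\begin{lemma}\label{lem:profile}
For every $\A>0$ there is a smooth, even, integrable function $g=e^{-\ell}$, strictly decreasing on $[0,\infty)$ and with $g(0)=1$, such that
\begin{equation}\label{eq:fixed}
\nu=\A\delta_0+g(v)\,dv,\quad q_*=\frac{\phi*\nu}{\Lambda}\quad\text{satisfy}\quad Gq_*=g.
\end{equation}
The unique maximizer in \eqref{eq:Lambda} is $q_*/\int q_*$. Moreover:
\begin{enumerate}
\item[(i)] $\ell(u+v)\ge\ell(u)+\ell(v)$ for $u,v\ge0$;
\item[(ii)] $x\mapsto\ell(\sqrt x)$ is concave on $[0,\infty)$;
\item[(iii)] $|\ell'(v)|\le|v|$, and also $|\ell'|\le\sqrt2\mu$ if $\A\ge20$.
\end{enumerate}
Starting from $g_0(v)=e^{-v^2/2}$, the iterates
\begin{equation}\label{eq:iter}
F_n=\A\phi+\phi*g_n,\qquad g_{n+1}=GF_n/GF_n(0)
\end{equation}
satisfy $g_n\uparrow g$ and $GF_n(0)\uparrow\Lambda$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:profile}.
\end{proof}

\subsection{The Clipping Precoder}
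Let $W$ have density $g(w-\clip(w))/\nu(\mathbb R)$. This density is flat on $[0,\A]$, and its tails are the two halves of $g$. Following \cite{esz}, we use a dither to remove the dependence on the state law. Fix a large $K$, and let the terminals share an i.i.d.\ dither $\Theta$ that is uniform on $[0,K)$.
\begin{enumerate}
\item \emph{Transmitter:} Form $\tilde S=(S+\Theta)\bmod K$. Use a GP code for the state $\tilde S$, based on
\begin{equation}\label{eq:scheme}
U=(\tilde S+W)\bmod K,\qquad X=\clip(W),
\end{equation}
where $W$ is independent of $\tilde S$.
\item \emph{Receiver:} Decode from $\tilde Y=(Y+\Theta)\bmod K$.
\end{enumerate}

\begin{remark}
The transmitter moves the state as close to the target $U$ as the peak allows. The modulus plays no part in meeting the peak constraint, and we let $K\to\infty$. The input is uniform on $[0,\A]$ with probability $\A/\nu(\mathbb R)$, and otherwise equals $0$ or $\A$ with equal probability.
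\end{remark}

\begin{thm}\label{thm:ach}
For every $\A>0$ and every rate below $\log\Lambda(\A)$, there are codes with a shared dither whose average error probability tends to zero uniformly over all state sequences. For any given law of the state sequence, deterministic codes suffice.
\end{thm}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

\section{The Worst-Case Capacity}\label{sec:cap}
As in \cite{cz}, the converse reduces to bounding $\h(S)-\h(S+X+Z)$, where $X$ may depend on $S$. Conditioning on $X+Z$ gives
\begin{equation}\label{eq:genie}
\h(S)-\h(S+X+Z)\le\I(X;X+Z).
\end{equation}
This is tight under a power constraint. Under a peak constraint, the sharp bound is as follows.

\begin{thm}\label{thm:ineq}
Let $\A\ge20$. Every probability density $q$ satisfies
\begin{equation}\label{eq:func}
\int\sup_{x\in[0,\A]}Gq(s+x)\,ds\le\Lambda(\A),
\end{equation}
with equality only for translates of $q_*/\int q_*$. Consequently, if $S$ has a density and finite variance, $X\in[0,\A]$, and $Z$ is independent of $(S,X)$, then
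\begin{equation}\label{eq:ent}
\h(S)-\h(S+X+Z)\le\log\Lambda(\A).
\end{equation}
Equality holds if and only if $(S,X)$ has the law of $(m-W,\clip(W))$ for some $m\in\mathbb R$.
\end{thm}
\begin{proof}
See Appendices~\ref{app:est} and~\ref{app:ineq}.
\end{proof}

The passage from \eqref{eq:func} to \eqref{eq:ent} is the standard duality between functional and entropy inequalities \cite{lccv}. If $Gq$ has a single peak, then \eqref{eq:func} is just the definition of $\Lambda$. The difficulty is that $G(q_1+q_2)\ge Gq_1+Gq_2$, so several peaks help one another. The proof fills the narrow dips of $Gq$ and cuts the line at the remaining valleys. It then compares each piece with its own translate of $q_*$, and shows that the pieces use disjoint parts of the mass of $\phi*q$.

\begin{thm}\label{thm:cap}
If $\A\ge20$, then
\begin{equation}
\Cp^*(\A)=\log\Lambda(\A)<\Cp_0(\A).
\end{equation}
Moreover, $\Cp(\A,P_S)-\log\Lambda(\A)$ is nonnegative and at most
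\begin{enumerate}
\item[(a)] $\frac12\log\frac{(\kappa+\A/2)^2+1}{\kappa^2}$, if $S\sim\mathcal N(0,\kappa^2)$;
\item[(b)] $\log\bigl(1+\frac{\A+\sqrt{2\pi e}}{\B}\bigr)$, if $S$ is uniform on $[0,\B]$;
\item[(c)] $\log\bigl(1+\frac{\Delta}{\A}\bigr)+\log\bigl(1+\frac{\A+\sqrt{2\pi e}}{N\Delta}\bigr)$, if $S$ is uniform on $N$ consecutive points of a grid with spacing $\Delta$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:cap}.
\end{proof}

By (c), for $\A\ge20$ the infimum of the capacity over the discrete-state channels of \cite{zc} is also $\log\Lambda(\A)$.

\section{Comparisons and an Application}\label{sec:app}
\subsection{Rates for the DPC in \eqref{eq:dpc}}
Table~\ref{tab} shows that the closed-form bound \eqref{eq:lower} already exceeds the state-independent rates of \cite{zc} at the listed SNRs. Scheme 2 of \cite{zc} is omitted because its rate depends on the state.

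\begin{table}[h]
\centering
\caption{Rates in bits. Rows 1, 2 and 4 are from \cite[Fig. 2]{zc}.}\label{tab}
\begin{tabular}{l|ccc}
SNR (dB)&15&17&20\\\hline
Lower bound in \eqref{eq:bench}&2.944&3.604&4.598\\
Rate bound for Scheme 1 of \cite{zc}&2.953&3.607&4.598\\
Lower bound \eqref{eq:lower} on $\log\Lambda$&3.045&3.670&4.632\\
Upper bound in \eqref{eq:bench}&3.113&3.714&4.655
\end{tabular}
\end{table}

The bound \eqref{eq:lower} is accurate at high SNR:
\begin{equation}
\Cp^*(\A)=\log\frac{\A+\sqrt{2\pi}+o(1)}{\sqrt{2\pi e}},\qquad\A\to\infty.
\end{equation}
Indeed, \eqref{eq:fixed} and \eqref{eq:jensen} give $\sqrt{2\pi e}\,\Lambda=G((\phi*\nu)/\phi)(0)\le\A+\int g$. Also, $e^{-v^2/2}\le g(v)\le G(\phi+1/\A)(v)/G\phi(0)$, so $g(v)\to e^{-v^2/2}$. Since $g(v)\le g(1)^{\lfloor|v|\rfloor}$ by (i), dominated convergence gives $\int g\to\sqrt{2\pi}$.

\subsection{Sum Capacity of the BC in \eqref{eq:bc}}
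\begin{thm}\label{thm:bc}
Let $\A\ge20$ and $\B,\epsilon>0$. The sum capacity of \eqref{eq:bc} satisfies
\begin{align}
0&\le\Cp_{\rm sum}-\log\frac{\B}{\epsilon\sqrt{2\pi e}}-\log\Lambda(\A)\notag\\
&\le\log\Bigl(1+\frac{\A+\sqrt{2\pi e}}{\B}\Bigr)+\sqrt{\frac{8\epsilon}{\A}}.
\end{align}
\end{thm}
\begin{proof}
See Appendix~\ref{app:bc}.
\end{proof}
Thus, for fixed $\A\ge20$, the clipping precoder attains the sum capacity up to a gap that vanishes as $\B\to\infty$ and $\epsilon\to0$.

\section{Conclusions}\label{sec:concl}
For $\A\ge20\sigma$, the worst-case capacity of the peak-constrained DPC is $\log\Lambda(\A/\sigma)$, and a clipping precoder achieves it. Known interference therefore has a positive cost in the worst case, unlike in Costa's channel. We expect the formula to hold for all $\A$, but our converse needs valleys that are several noise standard deviations wide and does not cover $\A<20\sigma$. The capacity for a fixed state law, which Theorem~\ref{thm:cap} only brackets, also remains open.

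\appendices
\section{Proof of Lemma~\ref{lem:profile}}\label{app:profile}
We use the variation diminishing property of the Gaussian kernel \cite{karlin}: for a signed measure $\eta$ of at most polynomial growth, $\phi*\eta$ has no more sign changes than $\eta$, and if the two numbers are equal, the signs occur in the same order.

Let $p=\infty$, or let $\A\ge20$ and $p=\sqrt2\mu$. Run \eqref{eq:iter} from the even function $g_0=e^{-\ell_0}$ with $\ell_0(0)=0$ and $\ell_0'(v)=\min\{v,p\}$ for $v\ge0$. Write $g_n=e^{-\ell_n}$ and $\nu_n=\A\delta_0+g_n\,dv$. All $F_n$ and $g_n$ are even and nonincreasing on $[0,\infty)$, because Gaussian convolution preserves this property.

\emph{Step 1: $\ell_{n+1}'\le\ell_n'$ on $[0,\infty)$.} We have $\ell_{n+1}'=\phi*k_n$, where
\begin{equation*}
k_n(y)=-\frac{F_n'(y)}{F_n(y)}=y-\frac{\int v\sinh(yv)e^{-v^2/2}\nu_n(dv)}{\int\cosh(yv)e^{-v^2/2}\nu_n(dv)}.
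\end{equation*}
For odd functions, convolution with $\phi$ preserves inequalities on $[0,\infty)$. For $y\ge0$, the last fraction is an average of $|v|\tanh(y|v|)$, which increases with $|v|$. If $\ell_n'\le\ell_{n-1}'$, then $d\nu_n/d\nu_{n-1}$ is nondecreasing in $|v|$. Hence $k_n\le k_{n-1}$ and $\ell_{n+1}'\le\ell_n'$ on $[0,\infty)$.

To start the induction, note that $0\le k_0(y)\le y$ for $y\ge0$, so $\ell_1'(v)\le v$. For finite $p$ we also need $k_0(y)\le p$ at $y=p+z$, $z>0$. This is equivalent to
\begin{equation*}
\int(p-\ell_0'(v))g_0(v)e^{yv-v^2/2}dv\ge\A z.
\end{equation*}
The integrand is nonnegative. Keeping only $[0,p]$ and using $e^{zv}\ge ezv$, we bound the left side from below by
\begin{equation*}
ez\int_0^pv(p-v)e^{v(p-v)}dv\ge ez\sqrt\pi\,e^{p^2/4}\Bigl(\frac{p^2}4-\frac12\Bigr),
\end{equation*}
where the inequality comes from extending the integral to $\mathbb R$. Since $p^2/4=\mu^2/2>1.69$, this exceeds $5.7e^{\mu^2/2}z>\A z$.

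\emph{Step 2: each $\ell_n$ satisfies (i).} This holds for the convex function $\ell_0$. Assume it for $\ell_n$, and fix $u>0$. By Step 1, $c=g_{n+1}(u)$ lies in $[g_n(u),1]$. The function $g_n(u+v)-cg_n(v)$ is nonnegative for $v\le-u/2$, nonincreasing on $[-u/2,0]$, and nonpositive for $v\ge0$. Adding the masses $\A$ at $-u$ and $-c\A$ at $0$ keeps the sign pattern $(+,-)$. By variation diminishing,
\begin{equation*}
\psi(y)=\log F_n(u+y)-\log F_n(y)-\log c
\end{equation*}
has the pattern $(+,-)$ or has one sign. Now
\begin{equation*}
(\phi*\psi)(v)=\ell_{n+1}(u)+\ell_{n+1}(v)-\ell_{n+1}(u+v)
\end{equation*}
vanishes at $v=0$. If $\psi$ has one sign, it is therefore zero. If it changes sign at $y_0$, then
\begin{equation*}
\frac{(\phi*\psi)(v)}{\phi(v-y_0)}=\int\psi(y)e^{(v-y_0)(y-y_0)-(y-y_0)^2/2}dy
\end{equation*}
is nonincreasing in $v$. In both cases $\phi*\psi\le0$ on $[0,\infty)$.

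\emph{Step 3: each $\ell_n$ satisfies (ii).} This holds for $\ell_0$, since $\ell_0'(v)/v$ is nonincreasing. For a continuous even $F>0$, convexity of $\log F(\sqrt x)$ means that no function $\log F(y)-b+\beta y^2$ takes the signs $(-,+,-)$ on $[0,\infty)$. Assume this for $g_n$. For $F_n$, the function is monotone on $[0,\infty)$ if $\beta\le0$ or $\beta\ge\frac12$, because $0\le k_n(y)\le y$. If $0<\beta<\frac12$, then $e^{b-\beta y^2}=\phi*\gamma$ for a multiple $\gamma$ of a centered Gaussian density. The even measure $\nu_n-\gamma\,dv$ has the pattern $(+,-,+,-,+)$ on $\mathbb R$, with some blocks possibly empty and the atom in the middle block. Its convolution with $\phi$ cannot take the signs $(-,+,-,+,-)$. This proves the property for $F_n$. Convolving $\log F_n-b+\beta y^2$ with $\phi$ proves it in the same way for $g_{n+1}$.

\emph{Step 4: the limit.} By Step 1, $g_n\uparrow g\le1$. Monotone convergence gives $G(\phi*\nu)=\Lambda'g$, where $\Lambda'=\lim GF_n(0)$. So $g$ is smooth, it satisfies (i) and (ii), and $|\ell'(v)|\le\min\{|v|,p\}$. We cannot have $g\equiv1$, since $G(\A\phi+1)$ is not constant. By (ii), $\ell>0$ on $(0,\infty)$. By (i), $g$ is then strictly decreasing there and decays at least exponentially.

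Put $q_*=\phi*\nu/\Lambda'$. For a probability density $q$ and $r=q/q_*$, we have $Gq=g\,Gr\le g\,(\phi*r)$. Therefore
\begin{equation*}
\A\,Gq(0)+\int Gq\le\int(\phi*r)\,d\nu=\int r\,(\phi*\nu)=\Lambda',
\end{equation*}
with equality exactly when $r$ is constant almost everywhere. Hence $\Lambda'=\Lambda$, and the maximizer is unique. In particular, both choices of $p$ give the same $g$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}
The variable $V=\clip(W)-W$ has law $\nu/\nu(\mathbb R)$, so $V+Z$ has density $\Lambda q_*/\nu(\mathbb R)$. By \eqref{eq:fixed}, $\E\log q_*(V+Z)=\E\log g(V)$. Since $\h(W)=\log\nu(\mathbb R)-\E\log g(V)$, we obtain
\begin{equation}\label{eq:attain}
\h(W)-\h(V+Z)=\log\Lambda.
\end{equation}
For every state sequence, $\tilde S$ is i.i.d.\ uniform and $\tilde Y=(X+\tilde S+Z)\bmod K$. Thus the terminals face the same memoryless channel whatever the state is. Under \eqref{eq:scheme}, $\tilde Y=(U+V+Z)\bmod K$. Reduction modulo $K$ does not increase differential entropy, so the GP rate is
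\begin{align*}
\h(U|\tilde S)-\h(U|\tilde Y)&\ge\h(W\bmod K)-\h(V+Z)\\
&\ge\log\Lambda-\mathsf H\bigl(\lfloor W/K+\tfrac12\rfloor\bigr).
\end{align*}
The last entropy tends to zero as $K\to\infty$, because the integer variable in it has absolute mean at most $2\E|W|/K$. For a given state law, averaging shows that some fixed dither sequence does at least as well as the random one. \hfill$\square$

\section{Three Estimates for $\A\ge20$}\label{app:est}
Here $\mu>1.84$, $\A=\sqrt{2\pi e}\,e^{\mu^2/2}-\sqrt{2\pi}$ and $\Lambda\ge e^{\mu^2/2}$. Also $8\mu\le\A$, since this holds at $\A=20$ and $d\A/d\mu>8$. Put $L_0=\mu+1.3$. With $V$ as in Appendix~\ref{app:ach}, define for $t\ge0$
\begin{equation}\label{eq:R}
R_t(y)=\mathbb P[V>t\,|\,V+Z=y]=\frac{\int_t^\infty g(v)\phi(y-v)dv}{\Lambda q_*(y)}.
\end{equation}

\begin{lemma}\label{lem:tail}
$R_t(y)\ge\Phi(y-t-2\mu)$ for all $t\ge0$ and $y\in\mathbb R$.
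\end{lemma}
\begin{proof}
Let $z=y-2\mu$ and $b(v)=g(v)e^{2\mu v}$. By (iii), $b$ is increasing, $b(0)=1$, and $b(v)\ge e^{2\mu v-v^2/2}$. The posterior law of $V$ is proportional to $\phi(v-z)(\A\delta_0+b(v)dv)$. Conditioned on $V>0$, it therefore stochastically dominates $\mathcal N(z,1)$ conditioned to be positive. So it suffices to prove $R_0(y)\ge\Phi(z)$. Since $b\le1$ on $(-\infty,0]$, this follows from
\begin{equation}\label{eq:need}
\int_0^\infty(b(v)-1)\phi(v-z)\,dv\ge\A\,\frac{\phi(z)\Phi(z)}{\Phi(-z)}.
\end{equation}

Let $z\ge0$. By (iii) and $(2-\sqrt2)\mu>1$, we have $b(z+w)\ge e^zb(w)$. The left side of \eqref{eq:need} is thus at least
\begin{equation*}
\E\,b(z+Z)-1\ge e^{z+\mu^2}/\sqrt2-1\ge0.93\A e^z,
\end{equation*}
where we used $e^{\mu^2}/\sqrt2\ge0.93(\A+\sqrt{2\pi})$. The right side is at most $0.82\A e^z$, because $\phi(z)/\Phi(-z)\le z+\sqrt{2/\pi}\le e^{z-0.2}$.

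Let $z=-x\le0$. The derivative of $\log(\Phi(x)/\Phi(-x))$ is at least $\max\{3/2,x\}$, by the standard bounds $4\Phi(x)\Phi(-x)\le e^{-x^2/2}$ and $x\Phi(-x)\le\phi(x)$. Hence
\begin{equation*}
\frac{\Phi(x)}{\Phi(-x)}e^{-xv}\ge e^{x+x^2/4-xv}\ge e^{-(v-1)^2}.
\end{equation*}
Multiply the left side of \eqref{eq:need} by $\Phi(-z)/(\phi(z)\Phi(z))$ and apply this bound. Extending the integral to $\mathbb R$ only lowers it, so the product is at least
\begin{multline*}
\int\bigl(e^{2\mu v-v^2/2}-1\bigr)e^{-v^2/2-(v-1)^2}dv\\
=\sqrt{\pi/2}\,e^{\mu-1/2}e^{\mu^2/2}-\sqrt{2\pi/3}\,e^{-1/3}.
\end{multline*}
This exceeds $4.7e^{\mu^2/2}-1.1>\A$.
\end{proof}

\begin{lemma}\label{lem:short}
Let $q>0$, with $\log q$ integrable against every translate of $\phi$, and let $r=q/q_*$. If $0<L\le L_0$ and $v\ge L$, then
\begin{equation}\label{eq:short}
L\,Gq(v)\le\int_{v-L}^vg(u)(\phi*r)(u)\,du.
\end{equation}
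\end{lemma}
\begin{proof}
We first bound $\ell(L_0)$. Let $\tilde g(w)=g(w)e^{\mu w}$, and let $\chi$ be the $\mathcal N(\mu,2)$ density. Apply $G\le\phi*{}$ to the function $q_*(y)e^{\mu y}$. By \eqref{eq:fixed} and $\Lambda\ge e^{\mu^2/2}$, we get $\tilde g\le\A\chi+\chi*\tilde g$. On iterating this inequality, the remainder satisfies
\begin{equation*}
(\chi^{*n}*\tilde g)(w)=e^{\mu w}\,\E\,g(w+n\mu+\sqrt{2n}Z)\to0.
\end{equation*}
Therefore
\begin{equation*}
\tilde g(L_0)\le\A\sum_{n\ge1}\frac{e^{-((n-1)\mu-1.3)^2/(4n)}}{\sqrt{4\pi n}}.
\end{equation*}
Each term is nonincreasing in $\mu\ge1.84$. At $\mu=1.84$, the first five terms are below $0.185$, $0.193$, $0.102$, $0.047$ and $0.021$. The others sum to at most $(24\pi)^{-1/2}\sum_{n\ge6}e^{2.8888-0.8464n}<0.023$. Thus
\begin{equation}\label{eq:ellL}
\ell(L_0)\ge\mu L_0-\log(0.58\A).
\end{equation}

Next, let $z=xL$ with $0\le x\le1$, and let $u=v-z\ge L-z$. By (ii) and then (i),
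\begin{align*}
\ell(v)-\ell(v-z)&\ge\frac{z(2u+z)}{L(2u+L)}\bigl(\ell(u+L)-\ell(u)\bigr)\\
&\ge\frac{x(2-x)}{3-2x}\,\ell(L).
\end{align*}
The last fraction has integral $\frac38\log3>0.411$ over $[0,1]$. With $\theta=L/L_0$, (ii) also gives $\ell(L)\ge\theta^2\ell(L_0)$. So, for $\xi$ uniform on $[0,L]$,
\begin{equation}\label{eq:incr}
\E[\ell(v)-\ell(v-\xi)]\ge0.411\,\theta^2\ell(L_0).
\end{equation}

The right side of \eqref{eq:short} equals
\begin{equation*}
L\,\E\bigl[g(v-\xi)e^{\xi Z-\xi^2/2}r(v-Z)\bigr],
\end{equation*}
with $\xi$ and $Z$ independent. We apply the variational inequality $\log\E_Pe^\psi\ge\E_{P'}\psi-D(P'\|P)$. Under $P'$, let $\xi=L\Phi(Z')$, where $(Z,Z')$ is a jointly Gaussian standard pair with correlation $\rho=0.6\theta$. The marginals are unchanged, and
\begin{align*}
\E_{P'}[\xi Z]&=L\rho/(2\sqrt\pi)\ge0.169\,\theta^2L_0,\\
D(P'\|P)&=-\tfrac12\log(1-\rho^2)\le0.224\,\theta^2.
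\end{align*}
Use $Gq=g\,Gr$, $\E\xi^2=L^2/3$, \eqref{eq:ellL} and \eqref{eq:incr}. The logarithm of the right side of \eqref{eq:short} divided by its left side is then at least $\theta^2\Gamma$, where
\begin{equation*}
\Gamma=0.411\bigl(\mu L_0-\log(0.58\A)\bigr)+0.169L_0-0.224-\tfrac16L_0^2.
\end{equation*}
At $\A=20$, $\Gamma>1.369+0.530-0.224-1.645>0$. Since $d\log\A/d\mu=\mu(1+\sqrt{2\pi}/\A)\le1.13\mu$, we also have
\begin{equation*}
d\Gamma/d\mu\ge0.411(0.87\mu+1.3)+0.169-\tfrac13(\mu+1.3)>0.
\end{equation*}
So $\Gamma>0$ for all $\A\ge20$.
\end{proof}

\begin{lemma}\label{lem:J}
Let $J(x)=\int_0^x(e^{\mu z-z^2/2}-1)\,dz$. Then $J\ge0$ on $[0,4\mu]$, and $J\ge\mu$ on $[1.3,3\mu]$.
\end{lemma}
\begin{proof}
The function $J$ increases on $[0,2\mu]$, and $J'\ge-1$ everywhere. For $\mu\ge1.84$, Jensen's inequality gives $J(1.3)\ge1.3(e^{0.65\mu-0.282}-1)\ge\mu$ and $J(2\mu)\ge2\mu(e^{\mu^2/3}-1)\ge2\mu$. Both claims follow.
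\end{proof}

\section{Proof of Theorem~\ref{thm:ineq}}\label{app:ineq}
Write $Mf(s)=\sup_{x\in[0,\A]}f(s+x)$. We prove $\int MGq\le\Lambda\int q$ for integrable $q\ge0$. In Steps 1--4 we assume that $\log q$ is locally integrable and that $q$ is a positive multiple of $e^{-|y|}$ outside a bounded set. Then $f=Gq$ is smooth and positive, and $(\log f)'\to\mp1$ at $\pm\infty$. Put $Q=\phi*q$ and $d=4\mu$.

\emph{Step 1: filling narrow dips.} Define the continuous function
\begin{equation*}
\bar f(v)=\min_{I\ni v}\max_If\ \ge f(v),
\end{equation*}
where $I$ ranges over closed intervals of length $d$. Call $v$ a \emph{contact point} if $\bar f(v)=f(v)$, and call the components of $\{\bar f>f\}$ \emph{bridges}. Every point of sufficiently large modulus is a contact point.

Each bridge has length at most $d$, and on it $\bar f$ equals the value of $f$ at either endpoint. To see this, let $\tau=\bar f(v)>f(v)$, and let $(v_1,v_2)$ be the component of $\{f<\tau\}$ that contains $v$. Its length is at most $d$, since otherwise $\bar f(v)<\tau$. Every closed interval of length $d$ that meets it contains $v_1$ or $v_2$, so $\bar f\ge\tau$ on it. Finally, $f\le\tau$ on the union of $[v_1,v_2]$ and the minimizing interval for $v$, so $\bar f\le\tau$ on $[v_1,v_2]$.

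\emph{Step 2: cutting at the valleys.} Every $v$ lies in an interval of length $d$ on which $\bar f\le\bar f(v)$, namely its minimizing interval. Hence $\bar f$ is unimodal on every interval of length $d$. It therefore has finitely many peaks, and between consecutive peaks it attains its minimum on an interval of length at least $d$. The endpoints of the peak and valley intervals are contact points, since $\bar f$ is not locally constant there.

Choose a contact point $m_i$ at each peak, with $m_1<\dots<m_k$. Let $\alpha_i$ be the left endpoint of the valley interval after $m_i$, and let $\beta_i$ be the first contact point at or after $\alpha_i+d$. Then $\bar f$ equals a constant $\tau_i$ on $[\alpha_i,\beta_i]$, and
\begin{equation}\label{eq:sep}
4\mu\le\beta_i-\alpha_i\le8\mu\le\A.
\end{equation}
Set $\beta_0=-\infty$ and $\alpha_k=\infty$. The set $\{\bar f>\tau\}$ has $\#\{i:f(m_i)>\tau\}-\#\{i:\tau_i>\tau\}$ components, and $M$ lengthens each of them by $\A$. Integrating over $\tau$ and using \eqref{eq:sep} gives
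\begin{align}
\int Mf&\le\int\bar f+\A\sum_{i\le k}f(m_i)-\A\sum_{i<k}\tau_i\notag\\
&\le\sum_{i\le k}\Bigl(\A f(m_i)+\int_{\beta_{i-1}}^{\alpha_i}\bar f\Bigr).\label{eq:cells}
\end{align}

\emph{Step 3: one side of a peak.} Translate so that $m_i=0$, and put $t=\alpha_i$ and $r=q/q_*$. We claim that
\begin{equation}\label{eq:half}
\int_0^t\bar f\le\Lambda\int qR_0-\Lambda\int_{t+2\mu}^\infty Q.
\end{equation}
Let $t_0$ be the left endpoint of the first bridge in $[0,t]$ that is longer than $L_0$. If there is none, let $t_0=t$. At contact points, $\bar f=g\,Gr\le g\,(\phi*r)$. To each bridge in $[0,t_0]$ we apply Lemma~\ref{lem:short}, with $v$ its right endpoint. With the convention $R_\infty=0$, \eqref{eq:R} and Lemma~\ref{lem:tail} then give
\begin{align}
\int_0^{t_0}\bar f&\le\int_0^{t_0}g\,(\phi*r)=\Lambda\int q\,(R_0-R_{t_0})\notag\\
&\le\Lambda\int qR_0-\Lambda\int_{t_0+2\mu}^\infty Q.\label{eq:first}
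\end{align}
This proves \eqref{eq:half} if $t_0=t$. Otherwise, use \eqref{eq:jensen} and $\Lambda\ge e^{\mu^2/2}$ to get
\begin{equation*}
\Lambda Q(v+\mu-z)\ge f(v)e^{\mu z-z^2/2}.
\end{equation*}
At a contact point, this gives $\bar f(v)\le\Lambda Q(v+\mu)$. For a bridge $(v-L,v)$, together with $J(L)\ge0$, it gives
\begin{equation*}
Lf(v)\le\Lambda\int_{v-L+\mu}^{v+\mu}Q.
\end{equation*}
For the bridge that starts at $t_0$, we have $L-\mu\in[1.3,3\mu]$, so $J(L-\mu)\ge\mu$ by Lemma~\ref{lem:J}. For this bridge, the lower limit of the integral can therefore be raised to $t_0+2\mu$. Adding the contributions of all bridges and contact points after $t_0$ yields $\int_{t_0}^t\bar f\le\Lambda\int_{t_0+2\mu}^{t+\mu}Q$. With \eqref{eq:first}, this proves \eqref{eq:half}.

\emph{Step 4: adding the pieces.} The mirror image of \eqref{eq:half} holds on the left of the peak. At the peak itself, $f(0)=Gr(0)\le(\E\sqrt{r(Z)})^2$, so
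\begin{equation*}
\A f(0)\le\Lambda\int q(y)\,\mathbb P[V=0\,|\,V+Z=y]\,dy-\A\,\omega_i,
\end{equation*}
where $\omega_i=\mathbb V[\sqrt{r(Z)}]$. The posterior probabilities of $V>0$, $V<0$ and $V=0$ sum to one, and $\int q=\int Q$. Undoing the translation, we obtain
\begin{equation*}
\A f(m_i)+\int_{\beta_{i-1}}^{\alpha_i}\bar f\le\Lambda\int_{\beta_{i-1}-2\mu}^{\alpha_i+2\mu}Q-\A\,\omega_i.
\end{equation*}
By \eqref{eq:sep}, the intervals on the right do not overlap. So \eqref{eq:cells} gives
\begin{equation}\label{eq:stab}
\int MGq\le\Lambda\int q-\A\,\mathbb V\Bigl[\sqrt{q(m+Z)/q_*(Z)}\Bigr],
\end{equation}
where $m$ is one of the $m_i$ at which $f$ attains its global maximum.

\emph{Step 5: general densities.} For a probability density $q$, apply \eqref{eq:stab} to $q_n=q\mathbf 1_{[-n,n]}+e^{-|y|}/n$. We have $q_n\to q$ in $L^1$ and $\liminf Gq_n\ge Gq$ pointwise. Fatou's lemma gives \eqref{eq:func}.

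Suppose that equality holds in \eqref{eq:func}. Then the variances in \eqref{eq:stab} tend to zero. The maximizers $m^{(n)}$ are bounded, because $\liminf\max Gq_n>0$ and $Gq_n\le\phi*(q+e^{-|\cdot|})$, which vanishes at infinity. Along a subsequence, $m^{(n)}\to m$ and $q_n(m^{(n)}+\cdot)\to q(m+\cdot)$ almost everywhere. Write the variance as half the mean squared difference of two independent copies. Fatou's lemma then shows that $q(m+\cdot)/q_*$ is constant.

\emph{Step 6: the entropy inequality.} Let $q$ be the density of $S+X+Z$. Then
\begin{align*}
\h(S)-\h(S+X+Z)&=\h(S)+\E\log Gq(S+X)\\
&\le\h(S)+\E\log MGq(S)\\
&\le\log\int MGq\le\log\Lambda,
\end{align*}
where the second inequality is the nonnegativity of relative entropy. Equality in the last step makes $Gq$ proportional to $g(\cdot-m)$. Equality in the second inequality then gives $m-S$ the law of $W$. Equality in the first gives $X=\clip(m-S)$, since $g$ decreases strictly away from $0$. Conversely, this law attains equality by \eqref{eq:attain}. \hfill$\square$

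\section{Proof of Theorem~\ref{thm:cap}}\label{app:cap}
Theorem~\ref{thm:ach} gives $\Cp(\A,P_S)\ge\log\Lambda$ for every $P_S$. In cases (a) and (b), apply \eqref{eq:ent} conditionally on $U$ in \eqref{eq:gp}:
\begin{align*}
\I(U;Y)-\I(U;S)&=\h(Y)-\h(S)+\h(S|U)-\h(Y|U)\\
&\le\h(Y)-\h(S)+\log\Lambda(\A).
\end{align*}
Now (a) follows from $\mathbb V[Y]\le(\kappa+\A/2)^2+1$, and (b) follows from \eqref{eq:mck}. Letting $\B\to\infty$ in (b) gives $\Cp^*=\log\Lambda$.

For (c), let $T$ be uniform on $[0,\Delta)$ and independent of all other variables. Replace $(S,X)$ by $(S-T,X+T)$. This leaves $Y$ and $\I(U;S)$ unchanged. The new state has differential entropy $\log(N\Delta)$, and the new input lies in $[0,\A+\Delta]$. The same argument, with \eqref{eq:mck} and \eqref{eq:growth}, gives (c).

Finally, \eqref{eq:attain} and \eqref{eq:genie} give $\log\Lambda\le\I(X;X+Z)$ for $X=\clip(W)$. This input does not have finite support, so Smith's theorem gives $\log\Lambda<\Cp_0$. \hfill$\square$

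\section{Proof of Theorem~\ref{thm:bc}}\label{app:bc}
A uniform $X_2$ gives user 2 at least the rate $\log(\B/(\epsilon\sqrt{2\pi e}))$. Theorem~\ref{thm:ach}, with the codeword of user 2 as the state, gives user 1 the rate $\log\Lambda$.

The K\"orner-Marton outer bound \cite{marton} states that $\Cp_{\rm sum}$ is at most the supremum over $P_{UX_1X_2}$ of
\begin{multline}\label{eq:km}
\I(U;Y_1)+\I(X_1,X_2;Y_2|U)\\
=\h(Y_1)-\log(\epsilon\sqrt{2\pi e})+\h(Y_2|U)-\h(Y_1|U).
\end{multline}
Condition on $U=u$, and let $q$ be the conditional density of $Y_1$. For $\eta>0$, put
\begin{equation*}
F(y)=\int_0^\infty e^{-t}\sup_{-\eta t\le x\le\A+\eta t}Gq(y+x)\,dt.
\end{equation*}
Applying \eqref{eq:func} with peak $\A+2\eta t$, and then \eqref{eq:growth}, gives $\int F\le(1+2\eta/\A)\Lambda(\A)$. Since $X_1+X_2=Y_2+X_1-\epsilon Z_2$, we also have $F(Y_2)\ge e^{-\epsilon|Z_2|/\eta}Gq(X_1+X_2)$. As in Step 6 of Appendix~\ref{app:ineq},
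\begin{equation*}
\h(Y_2|U=u)-\h(Y_1|U=u)\le\log\Lambda(\A)+\frac{2\eta}{\A}+\frac\epsilon\eta.
\end{equation*}
Choose $\eta=\sqrt{\epsilon\A/2}$, and bound $\h(Y_1)$ in \eqref{eq:km} by \eqref{eq:mck}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{costa} M.~H.~M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, pp. 439--441, 1983.
\bibitem{gp} S.~I. Gelfand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, no.~1, pp. 19--31, 1980.
\bibitem{cl} A.~S. Cohen and A.~Lapidoth, ``Generalized writing on dirty paper,'' in \emph{Proc. IEEE ISIT}, 2002.
\bibitem{esz} U.~Erez, S.~Shamai, and R.~Zamir, ``Capacity and lattice strategies for canceling known interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~11, pp. 3820--3833, 2005.
\bibitem{zc} Z.~Zhang and A.~Chaaban, ``Precoding for a class of peak-constrained dirty paper channels with a discrete state,'' arXiv preprint, Jan. 2023.
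\bibitem{ylw} S.~Yang, L.~Li, and J.~Wang, ``On the capacity region of optical intensity broadcast channels,'' arXiv:2303.00188, 2023.
\bibitem{cz} A.~S. Cohen and R.~Zamir, ``Entropy amplification property and the loss for writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~4, 2008.
\bibitem{bys} I.~Bergel, D.~Yellin, and S.~Shamai, ``A lower bound on the data rate of dirty paper coding in general noise and interference,'' arXiv:1507.03804, 2015.
\bibitem{fk} H.~Farmanbar and A.~K. Khandani, ``Precoding for the AWGN channel with discrete interference,'' arXiv:0707.0479, 2007.
\bibitem{nit} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{la} C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~5, 2021.
\bibitem{smith} J.~G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inf. Control}, vol.~18, no.~3, pp. 203--219, 1971.
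\bibitem{mck} A.~L. McKellips, ``Simple tight bounds on capacity for the peak-limited discrete-time channel,'' in \emph{Proc. IEEE ISIT}, 2004, p.~348.
\bibitem{lccv} J.~Liu, T.~A. Courtade, P.~Cuff, and S.~Verd\'u, ``Brascamp-Lieb inequality and its reverse: An information theoretic view,'' in \emph{Proc. IEEE ISIT}, 2016.
\bibitem{karlin} S.~Karlin, \emph{Total Positivity}, vol.~I. Stanford University Press, 1968.
\bibitem{marton} K.~Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~3, pp. 306--311, 1979.
\end{thebibliography}
\end{document}
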